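# Information Gain and the Number of Measurement Points in Functional Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space inference methods often see a prior only through its marginals on small measurement sets, and then use it to draw conclusions from $N$ conditionally independent observations. We ask how large these sets must be, for priors that need not be Gaussian, smooth or parametric. The answer is governed by a Rényi information gain $\iota(f)$, whose mean is at most the mutual information between the function and the data.

Discard the prior draws with $\iota>g$. Every process that shares the $gN^{o(1)}$-point marginals of the remaining prior then has the correct data distribution, up to the discarded mass and an arbitrarily small constant. On average over the data, the same is true of its posterior at a bounded number of test inputs. This holds for every likelihood with a fixed finite label set, and for Gaussian noise under polynomially bounded second moments. Conversely, suppose that each function value ranges over a set of polynomial size, and that $\iota>g$ with probability near one for a large $g$. Then some process shares all marginals of order $\Omega(g/\log N)$ on the data inputs and has a nearly singular data distribution.

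For priors on classes of small metric entropy, no draws need to be discarded. The matching may be approximate, with an error that is exponentially small in the order of the marginals. Examples show that neither the discarding nor exponential accuracy can be avoided in general.

## 1 Introduction

Functional variational inference replaces distributions over weights by distributions over functions. The KL divergence between two processes is a supremum over finite measurement sets [2], and it is often infinite [3]. Ma and Hernández-Lobato [1] therefore average over measurement sets of random size:

$$\mathcal D_{grid}[q\|p]=\mathbb E_{n,\mathbf X_n\sim c}\,D_{KL}[q(\mathbf f^{\mathbf X_n})\|p(\mathbf f^{\mathbf X_n})].$$

Their algorithm distils an implicit prior into a tractable surrogate on small measurement sets, and then performs inference under the surrogate.

The guarantees in [1] do not cover this use of small sets. The identifiability result needs sets of every size, and the evidence lower bound needs sets that contain all $N$ training inputs. A basic question therefore remains. *If two priors agree on sets of $k\ll N$ points, when must they agree about $N$ observations?*

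For two Gaussian processes, $k=2$ suffices. A flexible surrogate, however, can match many marginals of the prior while hiding dependence that the full dataset reveals. We show that the order up to which such dependence matters is set by the information in the data. Our contributions are as follows.

- We bound the sufficient order by a quantile of the information gain, after trimming the draws above that quantile (Proposition 1). The surrogate is arbitrary.
- For every prior whose values have finite precision, we prove a lower bound in terms of the same quantity (Proposition 2). Under the conditions in the abstract, the two bounds agree up to a factor $N^{o(1)}$.
- For priors on a function class, we give a bound in terms of metric entropy that needs no trimming (Proposition 3). For example, order $N^{1/2+o(1)}$ suffices for norm-bounded one-hidden-layer networks of any width and input dimension.
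- We derive the accuracy to which the grid-functional KL must be minimized during distillation, when its measurement sets have geometric sizes and are drawn from the data and test inputs (Corollary 2).

These results concern what the marginals determine. They do not provide an efficient algorithm.

## 2 Problem setting

**Model** Fix inputs $\mathbf X=(x_1,\dots,x_N)$ with $N\ge2$, repeats allowed. A random function $f$ takes values in a standard Borel space $\Theta$. We write $f_i=f(x_i)$, and also write $f$ for the vector $(f_1,\dots,f_N)$. Given $f$, the labels $y_i$ are independent, with jointly measurable density $\ell(y_i|f_i)$ relative to a $\sigma$-finite measure on a standard Borel space.

Throughout, $0<\varepsilon\le1/2$, logarithms are natural, and $C$ denotes an absolute constant.

**Two notions of agreement** Fix a finite, possibly empty, set $T$ of test inputs. For two processes $p$ and $q$, define

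$$\delta_k(p,q)=\max_{S\subset\mathbf X,\ |S|\le k}\mathrm{TV}\big(p(\mathbf f^{S\cup T}),q(\mathbf f^{S\cup T})\big),\qquad \Delta(p,q)=\mathrm{TV}\big(p(\mathbf y,\mathbf f^T),q(\mathbf y,\mathbf f^T)\big).$$

The first quantity is visible on small measurement sets. The second controls inference, since the triangle inequality gives

$$\mathbb E_{\mathbf y\sim p}\,\mathrm{TV}\big(p(\mathbf f^T|\mathbf y),q(\mathbf f^T|\mathbf y)\big)\le2\Delta(p,q).\tag{1}$$

The same bound holds for the joint prediction of any subset of the labels from the others. A large test set can therefore be included in $\mathbf X$.

**Information gain** Let $\psi_\theta=\sqrt{\ell(\cdot|\theta)}$ and $\Psi_f=\psi_{f_1}\otimes\dots\otimes\psi_{f_N}$. These are unit vectors in $L^2$. The information gain of $f$ under the prior $p$ is

$$\iota(f)=-2\log\big\langle\Psi_f,\sqrt{p(\mathbf y)}\big\rangle .$$

This is the Rényi divergence of order $1/2$ between $p(\mathbf y|f)$ and $p(\mathbf y)$. By Jensen's inequality,

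$$\mathbb E_p\,\iota(f)\le I:=\mathbb E_{\mathbf y\sim p}\,D_{KL}[p(f|\mathbf y)\|p(f)].\tag{2}$$

The mutual information $I$ is also the expected KL term of the functional ELBO at the exact posterior.

**Resolution of the likelihood** Let $V(p)\ge1$ be the least dimension of a subspace $E\subset L^2$ such that

$$\eta(p):=\mathbb E_p\sum_{i=1}^N\operatorname{dist}(\psi_{f_i},E)^2\le\varepsilon/4.\tag{3}$$

It is always finite, by dominated convergence, and only its logarithm enters our bounds. There are two main cases.

- For a finite label set, $V(p)$ is at most the number of labels.
- For Gaussian noise of variance $\sigma^2$, the squared coefficients of $\psi_\theta$ in the basis of Hermite functions are Poisson probabilities with mean $\theta^2/(4\sigma^2)$. Markov's inequality gives $V(p)\le1+\mathbb E_p\|f\|_2^2/(\sigma^2\varepsilon)$.

## 3 How many measurement points determine the posterior?

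### 3.1 Upper and lower bounds for an individual prior

Our main result applies to every prior and every likelihood of the form above.

**Proposition 1 (Sufficient number of measurement points).** *Let $g\ge1$ and suppose that $\tau=p(\iota>g)<1$. Let $p_g=p(\cdot\,|\,\iota\le g)$ and $V=V(p_g)$. If*

$$k\ \ge\ \big(g+\log(1/\varepsilon)\big)\,\log(NV)\,e^{C\sqrt{\log N}},$$

*then every stochastic process $q$ satisfies*

$$\Delta(p,q)\le\tau+\varepsilon+(2N)^{2k}\sqrt{\delta_k(p_g,q)}.$$

By (2), the choice $g=1+I/\varepsilon$ gives $\tau\le\varepsilon$. So for fixed $\varepsilon$ and $\log V=N^{o(1)}$, marginals of the trimmed prior on $(1+I)N^{o(1)}+|T|$ points determine the posterior in the sense of (1).

The converse also holds prior by prior. In its statement, $\iota$ is always computed under $p$.

**Proposition 2 (Necessary number of measurement points).** *Let $T=\emptyset$, and suppose that each $f_i$ takes at most $W$ values under $p$. Let $p'$ be $p$, or $p$ conditioned on any event of positive probability. If*

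$$k\le\frac{g}{4\log(NW+1)},$$

*then there is a process $q$ with $\delta_k(p',q)=0$ and*

$$\Delta(p,q)\ge p'(\iota>g)-2e^{-g/4}.$$

*Suppose moreover that $p'(\iota>g)=1$, and let $\mathbf y'$ be a fresh set of labels at $\mathbf X$. Then the same $q$ satisfies*

$$\mathbb E_{\mathbf y\sim p}\,\mathrm{TV}\big(p(\mathbf y'|\mathbf y),q(\mathbf y'|\mathbf y)\big)\ge1-2e^{-g/4}.$$

Some restriction on precision is needed here, because one real value can encode an entire function.

**Remark (a threshold).** Suppose that $\log(VW)=N^{o(1)}$ for each fixed $\varepsilon$. Suppose also that $g_-<\iota\le g_+$ with probability $1-o(1)$, where $g_-\to\infty$ and $g_+/g_-=N^{o(1)}$. Consider the worst error $\Delta(p,q)$ among surrogates with the same $k$-point marginals as $p_{g_+}$. It tends to one for $k\le g_-N^{-o(1)}$ and to zero for $k\ge g_-N^{o(1)}$, for suitable $o(1)$ terms.

### 3.2 Priors on a function class

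Define

$$d(\theta,\theta')^2=1-\langle\psi_\theta,\psi_{\theta'}\rangle^2,\qquad\rho(f,z)^2=\sum_{i=1}^Nd(f_i,z_i)^2.$$

Both are pseudometrics, because $\sqrt2\,d$ is the Hilbert–Schmidt distance between two rank-one projections. We have $d\le1$, and for Gaussian noise $d\le|\theta-\theta'|/(2\sigma)$.

For $h\ge1$, call $F\subset\Theta^N$ **$h$-coverable** if there are at most $e^h$ centres such that each $f\in F$ has a centre $c$ with $\rho(f,c)^2\le h$. Call it **uniformly $h$-coverable** if we can require $d(f_i,c_i)^2\le h/N$ for every $i$.

**Proposition 3 (No trimming on classes of small entropy).** *Let $p$ be concentrated on an $h$-coverable set, and let $V=V(p)$. If*

$$k\ \ge\ \big(h+\log(1/\varepsilon)\big)\,\log(NV)\,e^{C\sqrt{\log N}},$$

*then every stochastic process $q$ satisfies*

$$\Delta(p,q)\le\varepsilon+(2N)^{2k}\sqrt{\delta_k(p,q)}.$$

*If the set is uniformly $h$-coverable, the factor $e^{C\sqrt{\log N}}$ can be replaced by $C\log N$.*

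The surrogate $q$ need not be concentrated on the class.

In the next statement, $\varepsilon$ and $\sigma$ are fixed. Order $k$ *suffices* if $\delta_k(p,q)=0$ implies $\Delta(p,q)\le\varepsilon$ for all inputs $\mathbf X$, every prior $p$ on the class and every $q$. It *fails* if there are examples with $\delta_k=0$ and $\Delta\to1$.

**Corollary 1 (Smooth functions and neural networks).**

1. *For a fixed $\beta$-Hölder ball on $[0,1]^{d_x}$ with Gaussian noise, put $\gamma=d_x/(2\beta+d_x)$. Order $O(N^\gamma\log^2N)$ suffices, and a small multiple of $N^\gamma/\log N$ fails.*
2. *Consider networks $f(x)=\sum_ja_j\max(0,w_j^\top x)$ with $\sum_j|a_j|\|w_j\|\le1$, inputs in the unit ball, and Gaussian noise. Order $N^{1/2+o(1)}$ suffices for every width and input dimension. A small multiple of $\sqrt N/\log N$ fails in dimension at least $\sqrt N$.*
3. *Consider binary classification with a monotone link and a ReLU network with $P\ge2$ weights and $L$ layers. Order $O(PL\log P\,\log^3N)$ suffices, whatever the prior on the weights.*

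**Remark (data not drawn from the prior).** Suppose that $\Delta\le\varepsilon<1/2$, and that the labels have any law $P_0$ with $D_{KL}[P_0\|p(\mathbf y)]\le L_0$. Let $\mathcal E(\mathbf y)\in[0,1]$ be the posterior error in (1), and put $\lambda=\log(1/(2\varepsilon))$. Convexity gives $\mathbb E_pe^{\lambda\mathcal E}\le2$. The Donsker–Varadhan inequality then gives $\mathbb E_{P_0}\mathcal E\le(L_0+\log2)/\lambda$. Since Proposition 3 allows exponentially small $\varepsilon$, it also yields frequentist guarantees.

### 3.3 Consequences for the grid-functional KL divergence

Let the sampling distribution $c$ choose a size $n\ge1$ with probability $2^{-n}$, which is the geometric decay used in [1]. It then draws $n$ points independently and uniformly from the $N'=N+|T|$ data and test inputs. These sets are not required to contain the training inputs.

**Corollary 2 (Accuracy needed for distillation).**

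1. *In the setting of Proposition 1, suppose that $\mathcal D_{grid}[p_g\|q]$ or $\mathcal D_{grid}[q\|p_g]$ is at most $\varepsilon^4(2N')^{-9(k+|T|)}$. Then $\Delta(p,q)\le\tau+2\varepsilon$. In the setting of Proposition 3, the same holds with $p$ in place of $p_g$ and $\tau=0$.*
2. *In the setting of Proposition 2, some $q$ satisfies*
$$\mathcal D_{grid}[p'\|q]\le2^{-k}\log(1/\varepsilon)\quad\text{and}\quad\Delta(p,q)\ge p'(\iota>g)-2e^{-g/4}-\varepsilon.$$

This makes the identifiability result of [1] quantitative. Under the conditions of the threshold remark, the logarithm of the inverse accuracy required is the information gain, up to a factor $N^{o(1)}$.

### 3.4 Trimming and exponential accuracy are necessary

**Proposition 4 (Two obstructions).** *Let $y_i=f_i\in\{0,1\}$ and $T=\emptyset$.*

1. *For $N\ge4$, there are priors $p,q$, each with mutual information $O(\log N)$, such that $\delta_{\lfloor\sqrt N\rfloor}(p,q)=0$ and $\Delta(p,q)=1$.*
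2. *Let $N=sn$ with $n$ even. There are priors $p,q$, each with constant information gain $\log(n^s/2)$, such that $\Delta(p,q)=1$ and $\delta_k(p,q)\le(2k/N)^s$ for every $k$.*

Part 1 shows that Proposition 1 is false without trimming. Part 2 shows that agreement to within $e^{-\iota/100}$ can be insufficient, even on all sets of $N^{0.99}/2$ points.

## 4 Related works

**Function-space inference** Sun et al. [2] introduced the sampled functional ELBO. Burt et al. [3] showed that the functional KL is often infinite, and measured the effect of finite measurement sets empirically. Priors are fitted on such sets in [1, 5]. The quantitative results that we know of rely on Gaussian structure. They include estimates of the regularized KL between Gaussian measures [22], used in [4], and bounds on the number of inducing points for a Gaussian prior [6]. We allow both processes to be non-Gaussian.

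**Identification from low-order marginals** On the Boolean cube, small support or small VC dimension gives identification from low-order marginals [7, 8]. Quantitative versions appear in population recovery [9]. These are the closest predecessors of Proposition 3, but discretization does not reduce our problem to them. Rounding each coordinate can leave $2^N$ patterns near a single centre, while mapping a function to its nearest centre destroys the agreement of marginals.

Chen and Moitra [10] identify mixtures of $M$ subcubes from moments of order $O(\log M)$. They also show that general product mixtures can require order $\sqrt M$. Their moments are those of the observations, whereas our marginals are those of the latent function. Agreement of low-order marginals is studied as bounded indistinguishability in [11]. Hsieh et al. [12] obtain total variation bounds after noise for permutation-invariant laws on the cube, relative to a product measure. We assume neither symmetry nor product structure.

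**Proof techniques** Subsampling at geometrically spaced rates comes from probabilistic polynomials for OR [13]. The conversion to upper and lower sandwiching functions follows Bazzi [14]; see also [15]. Our main additional step controls the size of the polynomial on the rare events where it fails, using a truncation order that varies with the scale. The link between Hellinger entropy and information goes back to work including [18]. Proposition 2 combines the construction of small sample spaces [21] with the idea behind the converse for channel resolvability [17]. Part 1 of Proposition 4 modifies Špalek's dual polynomial [16].

## 5 Conclusion

For finite-precision priors with concentrated information gain, the order of marginals needed for inference is that information gain, after negligible trimming and up to the factors stated above. This supports the use of measurement sets much smaller than the dataset. It also shows that a small grid-functional KL is, in general, weak evidence of a successful distillation unless it is exponentially small.

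The constant in $e^{C\sqrt{\log N}}$ is very large in our proof, so that bound is only asymptotic. We do not know whether this factor can always be made polylogarithmic, as it can for uniform covers.

# Appendix

## A Proof of theoretical results

We use three standard Chernoff bounds. If $Z$ is a sum of independent Bernoulli variables with mean $\mu$, then for $v,b>0$,

$$\mathbb P(Z\ge2\mu+v)\le e^{-v},\qquad\mathbb P(Z\le\mu/2-v)\le e^{-v},\qquad\mathbb P(Z\ge b)\le(e\mu/b)^b.\tag{4}$$

### A.1 Proof of Proposition 3

The proof rests on two lemmas about the kernel

$$\kappa(f,z)=\langle\Psi_f,\Psi_z\rangle^2=\prod_{i=1}^N\big(1-d(f_i,z_i)^2\big).$$

The first shows that low-order marginals determine its expectation. The second converts this into a total variation bound. In both, $T=\emptyset$ and $p$ is concentrated on an $h$-coverable set $F$.

**Lemma 1 (Marginals determine the kernel mean).** *Let $u\ge\max(h,\log4N)$. There is an integer $k$, depending only on $u$ and $N$, with $u\le k\le ue^{C\sqrt{\log N}}$, such that for every $q$ and every $z\in\Theta^N$,*

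$$|\mathbb E_p\kappa(f,z)-\mathbb E_q\kappa(f,z)|\le2e^{-u}+(N+1)^k\delta_k(p,q).$$

*If $F$ is uniformly $h$-coverable, we can take $k\le Cu\log N$.*

**Proof** We write $\kappa$ as the probability that no coordinate is hit in a random experiment, and truncate inclusion–exclusion separately at each scale.

*Step 1: hits and windows.* Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$, and set

$$Z_s(f,z)=\#\{i:U_i\le s\,d(f_i,z_i)^2\}.$$

Its mean is at most $s\rho(f,z)^2$, with equality for $s\le1$. Since $d(f_i,z_i)\le2\max\{d(f_i,c_i),d(c_i,z_i)\}$, any three vectors satisfy

$$Z_s(f,z)\le Z_{4s}(f,c)+Z_{4s}(c,z).\tag{5}$$

Fix $z$. Put $J=\lceil\log_2N\rceil$, $s_j=2^{-j}$ for $0\le j\le J$, and $s_{J+1}=0$. Coordinate $i$ is a *hit in window $j$* if

$$s_{j+1}\,d(f_i,z_i)^2<U_i\le s_j\,d(f_i,z_i)^2.$$

Let $n_j$ count these hits, and let $n=\sum_jn_j=Z_1(f,z)$. Then $\kappa(f,z)=\mathbb P_U(n=0)$.

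*Step 2: sandwiching.* Let $K\ge6000$ be an absolute constant, chosen in Step 5. Set

$$t_j=\lceil Kue^{K\sqrt j}\rceil$$

in general, and $t_j=\lceil6000u\rceil$ in the uniform case. The integer $k=1+2\sum_{j=0}^Jt_j$ has the stated size. Define

$$Q(f)=\prod_{j=0}^J\ \sum_{a=0}^{t_j}(-1)^a\binom{n_j}{a}.$$

If $n=0$, then $Q=1$. Hence, for all $f\in\Theta^N$,

$$(1-n)Q^2\le\mathbf 1\{n=0\}\le Q^2.\tag{6}$$

For fixed $U$, expand $Q$ as a sum over sets $A$ of at most $\sum_jt_j$ coordinates. The term for $A$ is $(-1)^{|A|}$ times the indicator that all elements of $A$ are hits, with at most $t_j$ in window $j$ for each $j$. This term depends only on $(f_i)_{i\in A}$. Also, $1-n$ is a sum of $N+1$ signed indicators, each depending on at most one coordinate.

Both outer expressions in (6) are therefore sums of at most $(N+1)^k$ signed indicators, each depending on at most $k$ coordinates. Their difference is $nQ^2$, so

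$$|p(n=0)-q(n=0)|\le\mathbb E_p[nQ^2]+(N+1)^k\delta_k(p,q).\tag{7}$$

Factor $j$ of $Q$ vanishes when $1\le n_j\le t_j$. Apply this to the nonempty window of largest index. We find that $nQ^2=0$ unless one of the following events occurs:

$$B_j=\{Z_{s_{j+1}}(f,z)=0,\ n_j>t_j\},\qquad0\le j\le J.$$

*Step 3: a good event.* Let $G$ be the event that $\#\{i:U_i\le4h/N\}\le11u$ and that, for every centre $c$ and every $j<J$,

$$Z_{4s_j}(c,z)\le8s_j\rho(c,z)^2+3u,\qquad Z_{s_j/8}(c,z)\ge\tfrac1{16}s_j\rho(c,z)^2-3u.$$

This event does not depend on $f$. By (4),

$$\mathbb P(G^c)\le(2Je^h+1)e^{-3u}\le e^{-u}.$$

On $G$ the event $B_J$ is impossible, because $s_J\le1/N$ gives $n_J\le11u<t_J$.

*Step 4: failure forces many hits between $f$ and its centre.* Fix $f\in F$, its centre $c$, and $j<J$. Write

$$x=s_j\rho(c,z)^2,\qquad m=Z_{4s_j}(f,c).$$

On $G\cap B_j$, inequality (5) gives

$$\frac x{16}-3u\le Z_{s_j/8}(c,z)\le Z_{s_j/2}(c,f)+Z_{s_j/2}(f,z)\le m.$$

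Thus $x\le16m+48u$. A second application of (5) gives

$$t_j<Z_{s_j}(f,z)\le m+8x+3u\le129m+387u.$$

Since $t_j\ge516u$, it follows that $m>t_j/516\ge u$, and then that $x\le64m$. We have shown that on $G\cap B_j$,

$$m\ge b:=\max(t_j/516,\ x/64).\tag{8}$$

The number $b$ does not depend on $U$, and $b\ge u$.

In the uniform case, $m\le\#\{i:U_i\le4h/N\}\le11u$ on $G$. This contradicts (8), since $6000/516>11$. So in that case $nQ^2=0$ on $G$ for every $f\in F$.

*Step 5: the size of $Q$ on failure.* Now consider the general case. For $l\le j$, put $\alpha_l=4^{l-j}$. On $B_j$, the factors of $Q$ with index above $j$ equal one. For the others, we use

$$\sum_{a\le t_l}\binom{n_l}a\le\alpha_l^{-t_l}(1+\alpha_l)^{n_l}.$$

Thus, on $B_j$,

$$Q^2\le16^R\exp\Big(2\sum_{l\le j}\alpha_ln_l\Big),\qquad R=\sum_{l<j}(j-l)t_l.\tag{9}$$

We need three estimates.

First, $R=0$ if $j=0$. For $j\ge1$, use $\sqrt j-\sqrt l\ge(j-l)/(2\sqrt j)$ and $\sum_{a\ge1}ae^{-\lambda a}\le\lambda^{-2}$ to get

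$$R\le2t_j\sum_{a\ge1}ae^{-Ka/(2\sqrt j)}\le\frac{8jt_j}{K^2}\le\frac{jb}8.$$

In both cases, $16^R\le2^{jb/2}$.

Second, the coordinates are independent, and coordinate $i$ is a hit in window $l\le j$ with probability $s_ld(f_i,z_i)^2/2$. We have $e^{4\alpha}-1\le54\alpha$ on $[0,1]$, and $\sum_{l\le j}s_l\alpha_l\le2s_j$. Therefore

$$\mathbb E_U\exp\Big(4\sum_{l\le j}\alpha_ln_l\Big)\le\exp\big(54s_j\rho(f,z)^2\big)\le e^{7020b}.$$

The last inequality uses $s_j\rho(f,z)^2\le2x+2h\le130b$.

Third, $\mathbb E_Um\le4s_jh$ and $h/b\le516/K$. By (4),

$$\mathbb P(m\ge b)\le2^{-jb}(6000/K)^b.$$

Apply Cauchy–Schwarz to (9), using (8) and these three estimates. The powers of two cancel, leaving

$$\mathbb E_U[\mathbf 1_{G\cap B_j}Q^2]\le\big(6000e^{7020}/K\big)^{b/2}\le e^{-3u},$$

where we take $K=6000e^{7026}$.

*Step 6: conclusion.* In both cases, every $f\in F$ satisfies

$$\mathbb E_U[\mathbf 1_G\,nQ^2]\le NJe^{-3u}\le e^{-u}.$$

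Average (7) over $U\in G$. On $G^c$, bound its left side by one. This proves the lemma. □

**Lemma 2 (From the kernel mean to total variation).** *Let $E$ have dimension $V$, and define $\eta(p)$ by the expectation in (3). Put $r=\lceil2h+\log(4/\varepsilon)\rceil$ and $M_0=e^h(NV+1)^r$. Then every $q$ satisfies*

$$\mathrm{TV}\big(p(\mathbf y),q(\mathbf y)\big)\le\eta(p)+\frac\varepsilon4+\Big(2M_0\sup_z|\mathbb E_p\kappa(f,z)-\mathbb E_q\kappa(f,z)|\Big)^{1/2}.$$

**Proof** We first construct a small subspace that nearly contains the vectors $\Psi_f$ drawn from $p$.

Fix a centre $c$. Split the $i$-th copy of $L^2$ into three orthogonal parts:

1. the line through $\psi_{c_i}$;
2. its orthogonal complement inside $\operatorname{span}(E,\psi_{c_i})$, which has dimension at most $V$;
3. the remainder.

Let $\mathcal L_c$ be the sum of those tensor products that use the third part nowhere and the second part at most $r$ times. Its dimension is at most $(NV+1)^r$.

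The squared norms of the components of $\Psi_f$ form a product distribution on $\{1,2,3\}^N$. Coordinate $i$ differs from 1 with probability $d(f_i,c_i)^2$. It equals 3 with probability at most $\operatorname{dist}(\psi_{f_i},E)^2$. If $\rho(f,c)^2\le h$, then (4) gives

$$\operatorname{dist}(\Psi_f,\mathcal L_c)^2\le\sum_i\operatorname{dist}(\psi_{f_i},E)^2+\varepsilon/4.$$

The span $\mathcal L$ of all the spaces $\mathcal L_c$ therefore has dimension at most $M_0$, and

$$\mathbb E_p\operatorname{dist}(\Psi_f,\mathcal L)^2\le\eta(p)+\varepsilon/4.\tag{10}$$

Now let $\Gamma_p=\mathbb E_p[\Psi_f\Psi_f^*]$, and define $\Gamma_q$ in the same way. These are positive operators of trace one. For an event $A$, multiplication by $\mathbf 1_A$ is an orthogonal projection, and

$$p(\mathbf y\in A)-q(\mathbf y\in A)=\operatorname{tr}\big(\mathbf 1_A(\Gamma_p-\Gamma_q)\big).$$

Hence the total variation distance is at most the sum of the positive eigenvalues of $\Gamma_p-\Gamma_q$.

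The largest $\dim\mathcal L$ of these sum to at most $\sqrt{M_0}\,\|\Gamma_p-\Gamma_q\|_{HS}$. Since $\Gamma_q\succeq0$, the min–max principle bounds each remaining one by the corresponding eigenvalue of $\Gamma_p$. By Ky Fan's maximum principle, their sum is at most the trace of $\Gamma_p$ on $\mathcal L^\perp$. This trace is the left side of (10).

Finally,

$$\|\Gamma_p-\Gamma_q\|_{HS}^2=\iint\kappa(f,z)\,(p-q)(df)\,(p-q)(dz)\le2\sup_z|\mathbb E_p\kappa(f,z)-\mathbb E_q\kappa(f,z)|.\qquad\square$$

**Proof of Proposition 3** Let $E$ attain $V=V(p)$, and set $u=\log(16M_0/\varepsilon^2)$. Then

$$\max(h,\log4N)\le u\le C\big(h+\log(1/\varepsilon)\big)\log(NV).$$

Take $k$ from Lemma 1. It suffices to treat this $k$, because the claimed bound increases with $k$. Note that $2M_0\le e^u\le(N+1)^k$. When $T=\emptyset$, the two lemmas give

$$\mathrm{TV}\big(p(\mathbf y),q(\mathbf y)\big)\le\eta(p)+\frac{3\varepsilon}4+(N+1)^k\sqrt{\delta_k(p,q)}.\tag{11}$$

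For general $T$, write $\delta=\delta_k(p,q)$. Let $p_v$ and $q_v$ be the conditional laws of $(f_1,\dots,f_N)$ given $\mathbf f^T=v$, and draw $v$ from $p$. Almost surely, $p_v$ is concentrated on $F$. So (11) applies to $p_v$ and $q_v$, with the same $E$ and $k$.

As in (1), for each $S$ with $|S|\le k$, the expected total variation distance between the $S$-marginals of $p_v$ and $q_v$ is at most $2\delta$. The expected maximum over such $S$ is therefore at most $2(N+1)^k\delta$. Also, $\mathbb E_v\eta(p_v)=\eta(p)\le\varepsilon/4$, and the two laws of $\mathbf f^T$ differ by at most $\delta$. Jensen's inequality now gives

$$\Delta(p,q)\le\delta+\varepsilon+(N+1)^{3k/2}\sqrt{2\delta}\le\varepsilon+(2N)^{2k}\sqrt\delta.\qquad\square$$

### A.2 Proof of Proposition 1

The reduction to Proposition 3 uses one more lemma.

**Lemma 3 (Small information gain implies small entropy).** *The set $\{f:\iota(f)\le g\}$ is $(2g+2)$-coverable.*

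**Proof** Let $f^1,\dots,f^M$ belong to this set, with $\rho(f^a,f^b)^2>2g+2$ for $a\ne b$. Since $\kappa\le e^{-\rho^2}$, we have $\langle\Psi_{f^a},\Psi_{f^b}\rangle\le e^{-g-1}$ for $a\ne b$. Each $\Psi_{f^a}$ has inner product at least $e^{-g/2}$ with the unit vector $\sqrt{p(\mathbf y)}$. Hence

$$M^2e^{-g}\le\Big\|\sum_a\Psi_{f^a}\Big\|^2\le M+M^2e^{-g-1}.$$

It follows that $M\le e^g/(1-e^{-1})\le e^{2g+2}$. A maximal separated family therefore provides the centres. □

**Proof of Proposition 1** Apply Proposition 3 to $p_g$ with $h=2g+2$, enlarging $C$. Then use $\Delta(p,p_g)\le\tau$ and the triangle inequality. □

### A.3 Proof of Proposition 2

**Proof** Consider nonnegative weights on the finite support of $p'$ in $\Theta^N$. Require them to give the same mass as $p'$ to each event $\{\mathbf f^S=v\}$ with $|S|\le k$, and to the event $\{\iota>g\}$. The case $S=\emptyset$ fixes the total mass. The number of linear equations is at most

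$$M=(NW+1)^k+1\le2e^{g/4}.$$

The system is feasible, since $p'$ solves it. It therefore has a basic feasible solution $q$, with at most $M$ atoms $f^a$ and weights $q_a$. Extend $q$ beyond $\mathbf X$ using the conditional law of $p$. By construction, $\delta_k(p',q)=0$.

Using $\min(s,t)\le\sqrt{st}$ and Cauchy–Schwarz, we have

$$\begin{aligned}1-\Delta(p,q)&=\int\min\big(p(\mathbf y),q(\mathbf y)\big)\,d\mathbf y\\&\le q(\iota\le g)+\sum_{a:\,\iota(f^a)>g}\sqrt{q_a}\,\big\langle\Psi_{f^a},\sqrt{p(\mathbf y)}\big\rangle\\&\le p'(\iota\le g)+\sqrt M\,e^{-g/2}.\end{aligned}$$

This proves the first claim.

For the second claim, all atoms have $\iota>g$. The predictive law $q(\mathbf y'|\mathbf y)$ is a mixture of the laws $p(\mathbf y'|f^a)$; where $q(\mathbf y)=0$, take any such mixture. Its overlap with $p(\mathbf y'|\mathbf y)$ is at most

$$\sum_a\big\langle\Psi_{f^a},\sqrt{p(\mathbf y'|\mathbf y)}\big\rangle.$$

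Under $p$, the vectors $\mathbf y'$ and $\mathbf y$ have the same marginal law. By concavity of the square root, the expected overlap is at most $Me^{-g/2}\le2e^{-g/4}$. □

### A.4 Proof of Corollary 1

**Upper bounds** In all three cases $\log V=O(\log N)$, so we only need to bound $h$ in Proposition 3.

For part 1, the metric entropy of the Hölder ball at sup-norm radius $r$ is $O(r^{-d_x/\beta})$. Taking $r\asymp\sqrt{h/N}$ gives a uniform cover with $h=O(N^\gamma)$.

For part 2, the contraction inequality bounds the Gaussian width of the class in $\mathbb R^N$ by $O(\sqrt N)$. By Sudakov's inequality, its entropy at Euclidean radius $r$ is $O(N/r^2)$. Taking $r\asymp\sqrt h$ gives $h=O(\sqrt N)$.

For part 3, write the class probability as $\sin^2\phi$ with $\phi\in[0,\pi/2]$. Then $d=|\sin(\phi-\phi')|\le|\phi-\phi'|$. The angle $\phi$ is a monotone function of the network output, so the class of angles has pseudodimension $O(PL\log P)$ [20]. A class with this range and pseudodimension $v$ has entropy $O(v\log(N/r))$ at sup-norm radius $r\le1$ on $N$ points [19, Theorem 12.2]. Taking $r=N^{-1/2}$ gives a uniform cover with $h=O(PL\log P\log N)$.

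**Lower bounds** For part 1, take $m\asymp N^\gamma$ disjoint smooth bumps with independent uniform signs. Their height is a small multiple of $m^{-\beta/d_x}$, so the functions lie in the Hölder ball. Place about $N/m$ inputs at each peak.

For part 2, take $m=\lfloor\sqrt N\rfloor$ and $f(x)=w^\top x$, with $w$ uniform on $\{\pm1/(2\sqrt m)\}^m$. This is a difference of two ReLU units and satisfies the norm bound. Use each coordinate vector as an input about $N/m$ times.

In both cases, $m$ independent signs act on disjoint groups of labels. The signal-to-noise ratio of each group is bounded above and below by positive constants. Since $\iota$ adds over the groups, it is at least a constant multiple of $m$ on the support. Proposition 2 applies with $W=2$. □

### A.5 Proof of Corollary 2

**Proof** Each nonempty set $S\cup T$ with $|S|\le k$ is drawn with probability at least $(2N')^{-(k+|T|)}$. For either direction of the divergence, Pinsker's inequality gives

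$$\delta_k^2\le(2N')^{k+|T|}\,\mathcal D_{grid}.$$

The hypothesis of part 1 then implies $(2N)^{2k}\sqrt{\delta_k}\le\varepsilon$, which proves that part.

For part 2, let $q_0$ be the process from Proposition 2, and set $q=(1-\varepsilon)q_0+\varepsilon p'$. The marginal KL from $p'$ to $q$ is zero on sets of size at most $k$. It is at most $\log(1/\varepsilon)$ on every set, because $q\ge\varepsilon p'$. The sampled size exceeds $k$ with probability $2^{-k}$. Finally, $\Delta(q,q_0)\le\varepsilon$. □

### A.6 Proof of Proposition 4

**Part 1** Put $m=\lfloor\sqrt N\rfloor$ and $\Lambda=\{2,3\}\cup\{j^2:0\le j\le m\}$. For $t\in\Lambda$, define

$$\omega(t)=(m!)^2\prod_{t'\in\Lambda\setminus\{t\}}(t-t')^{-1}.$$

These are divided-difference weights on $m+3$ nodes, so they annihilate all polynomials of degree at most $m+1$. We have $|\omega(0)|=1/6$ and, for $1\le j\le m$,

$$|\omega(j^2)|=\frac{2(m!)^2}{(m-j)!\,(m+j)!\,|(j^2-2)(j^2-3)|}\le\frac2{|(j^2-2)(j^2-3)|}.$$

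For $t\in\{2,3\}$, we have $|\omega(t)|=t^{-1}\prod_{j=1}^m|1-t/j^2|^{-1}=O(1)$. Thus $\sum_tt|\omega(t)|=O(1)$. The positive and negative parts of $\omega$ have equal mass, which is at least $1/6$.

Normalize these two parts. To define $p$ and $q$, draw $t$ from the respective part, and then draw a uniform binary vector of weight $t$. The two supports are disjoint, so $\Delta=1$. Given $t$, the probability of a pattern on at most $m$ coordinates is a polynomial in $t$ of degree at most $m$. Hence $\delta_m=0$.

Under either prior, each coordinate equals one with probability $O(1/N)$. By subadditivity, the entropy is $O(\log N)$. Since $\mathbf y=f$, this entropy is the mutual information.

**Part 2** Split the coordinates into $s$ blocks of length $n$, and place a single one in each block. Let $p$ and $q$ be uniform on the configurations whose within-block positions have even and odd sum, respectively. The supports are disjoint and have size $n^s/2$. This gives $\Delta=1$ and the stated information gain.

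We have $p-q=2\mu^{\otimes s}$, where the signed measure $\mu$ gives mass $(-1)^j/n$ to position $j$. The total mass of $\mu$ is zero. Its marginal on $a$ coordinates therefore has $\ell^1$ norm at most $2a/n$.

If $S$ has $a_b$ coordinates in block $b$ and $|S|\le k$, the AM–GM inequality gives

$$\mathrm{TV}\big(p(\mathbf f^S),q(\mathbf f^S)\big)\le\prod_{b=1}^s\frac{2a_b}n\le\Big(\frac{2k}N\Big)^s.\qquad\square$$
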